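\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}^*}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Worst-Case Rank of Trace Minimization\\ for Gramian Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skau and Szanto search for a Gramian decomposition of a symmetric tensor of order $2d$ and size $n+1$ by minimizing the trace of a moment matrix of size $N=\binom{n+d+1}{d+1}$. They ask how large the rank of the optimum is when this relaxation is not exact. For fixed $d\ge2$ and $\varepsilon>0$, and large $n$, we construct tensors of rank $O(n)$ that have a unique decomposition and a flat extension, but for which every optimal matrix has rank at least $(3/4-\varepsilon)N$. With tensors of rank $O(n^{d-1})$ the fraction $3/4$ can be replaced by $1-O(d^2/D)$, where $D=\binom{2d+1}{d}$. This is nearly sharp, since some optimal matrix always has rank at most $(\sqrt{1-1/D}+o(1))N$. The low rank examples are special. For ranks within $n-1$ of the size of the catalecticant matrix, the lower bounds hold on an open set of decompositions.
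\end{abstract}

\section{Introduction}

\subsection{Background}

Let $R_k$ be the space of real polynomials of degree at most $k$ in $x_1,\dots,x_n$. Real symmetric tensors of order $2d$ and size $n+1$ correspond to elements of $R_{2d}$. We consider those that have a \emph{Gramian decomposition}
\begin{equation}\label{decomp}
p=\sum_{z\in Z}\lambda_z(1+z\cdot x)^{2d},\qquad Z\subset\R^n\text{ finite},\quad\lambda_z>0 .
\end{equation}
Up to multinomial factors, the coefficients of $p$ are the moments $\sum_z\lambda_zz^\alpha$ with $|\alpha|\le2d$. Hence $p$ determines the moment matrix, or catalecticant, $M_d=[\sum_z\lambda_zz^{\alpha+\beta}]_{|\alpha|,|\beta|\le d}$.

\begin{definition}
We call $p$ \emph{flat of rank $r$} if (\ref{decomp}) holds with $|Z|=\rank M_d=r$. Such a $p$ is \emph{concise} if $Z$ affinely spans $\R^n$. It is \emph{identifiable} if (\ref{decomp}) is, up to order, its only expression as a sum of $r$ powers $(v_0+v\cdot x)^{2d}$ with complex coefficients.
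\end{definition}

If $p$ is flat, then $r$ is its symmetric rank. It is also the least rank of a positive semidefinite moment matrix $M_{d+1}$ that extends $M_d$, and any extension of this rank yields a decomposition of $p$ \cite{CF}. Skau and Szanto \cite{SS} replace the rank by the trace:
\[
(\mathcal P)\qquad\min\{\tr X\ :\ X\succeq0\text{ is a moment matrix of degree $d+1$ extending }M_d\}.
\]
The matrices $X$ have size $N=\dim R_{d+1}$. The optimal set $\mathcal P^*$ is nonempty, compact and convex, and we put
\[
\rk(p)=\min\{\rank X:X\in\mathcal P^*\}.
\]
It is shown in \cite{SS} that $\rk(p)=r$ when a certain subresultant matrix has full row rank. That paper also gives an example with $(n,d,r)=(2,3,9)$ whose optimum has rank $11$. It ends by asking about the rank of the optimum when the relaxation fails, and it suggests that extremality may give a useful upper bound.

We answer this question for fixed $d\ge2$ and large $n$. Put $D=\binom{2d+1}{d}$ and fix $\varepsilon>0$. Below, $C$ depends only on $d$ and $\varepsilon$.
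\begin{itemize}
\item For every $r$ with $Cn\le r\le\dim R_d$ there is a flat, concise, identifiable $p$ of rank $r$ with $\rk(p)\ge(3/4-\varepsilon)N$. Consequently the worst ratio $\rk(p)/r$ over flat concise polynomials has order $n^d$. Up to a constant, this is the guarantee that holds for an arbitrary feasible matrix (Theorem \ref{main}, Corollaries \ref{explicit} and \ref{ratio}).
\item For $Cn^{d-1}\le r\le\dim R_d$ the fraction $3/4$ can be replaced by $1-O(d^2/D)$, with an absolute implied constant. Extremality gives $\rk(p)\le(\sqrt{1-1/D}+o(1))N$. So the relative corank that trace minimization guarantees is determined within a factor $O(d^2)$, and it is exponentially small in $d$ (Proposition \ref{upper}, Corollary \ref{explicit}).
\item For $\dim R_d-n+1\le r\le\dim R_d$, these lower bounds hold on a nonempty open set of points and weights (Theorem \ref{main}).
\end{itemize}
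For smaller $r$ our points are in special position, and we claim nothing about generic points.

The proof has two parts. We first minimize the trace of a homogeneous moment matrix that must dominate a given quadratic form $Q$. From a hypergraph without large cliques we build a low rank form $Q$ for which every minimizer has high rank. We then show that this model problem is a limit of instances of $(\mathcal P)$, whose points are the vertices of projective cubes with one vertex at infinity.

\subsection{Related Work}

The reduction of symmetric tensor decomposition to moment matrix extension is due to Brachat, Comon, Mourrain and Tsigaridas \cite{BCMT}. Shi, Lindberg and Kileel \cite{SLK} study when the extension can be found by linear algebra. Nie \cite{Nie} and Gamertsfelder and Mourrain \cite{GM} find positive decompositions by minimizing a sum of squares along a hierarchy of moment relaxations. Kang and Yang \cite{KY} recover up to $\Theta(n^d)$ generic atoms from the facial structure of the pseudo-moment cone. These are recovery and convergence results. We know of no earlier lower bound on $\rk(p)-r$ for flat $p$ beyond the examples in \cite{SS}.

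Failures of the nuclear norm in Hankel completion are described by Dai and Pelckmans \cite{DP} and by Usevich and Comon \cite{UC}. Their setting has no positivity constraint. Di Dio and Kummer \cite{dDK} construct moment sequences for which every representing measure has nearly the largest possible number of atoms. There the data has no short decomposition. Our data has one, and the high rank is caused by the objective function.

Several ingredients come from earlier work. The upper bound is the argument of Barvinok \cite{Bar95} and Pataki \cite{Pat}. Excluding cliques in order to force high rank follows the construction of completely positive matrices from triangle-free graphs \cite{DJL}. Cayley--Bacharach relations, such as the one among the vertices of a cube, were used by Blekherman \cite{Ble} to build moment matrices that come from no measure. We also use the representation of complete symmetric polynomials by exponential random variables (see \cite{Bar05}), and the Hurwitz--Muirhead proof of the inequality of the means \cite[Chapter II]{HLP}.

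\section{Preliminaries}

Throughout, $d\ge2$ and $m=d+1$. Let $S_k\subset R_k$ be the space of forms of degree $k$, and let $G_k$ be the part of degree $k$ of a polynomial $G$. We write $\partial_v$ for the derivative in direction $v$, and $\one_B$ for the indicator vector of a set $B$. A functional $H\in S_{2m}^*$ defines the quadratic form $\widehat H(f)=H(f^2)$ on $S_m$. In the monomial basis,
\[
\tr\widehat H=H(\Theta),\qquad\text{where }\ \Theta=\sum_{|\alpha|=m}x^{2\alpha}.
\]

We regard $\R^n$ as the chart $x_0=1$ of $\PP^n$. For a finite set $Y\subset\PP^n$, let $I(Y)_k$ be the space of forms of degree $k$ in $x_0,\dots,x_n$ that vanish on $Y$. Setting $x_0=1$ identifies it with a subspace of $R_k$. A list of points is \emph{$k$-independent} if it imposes independent conditions on forms of degree $k$. Thus $\rank M_d=|Z|$ in (\ref{decomp}) exactly when $Z$ is $d$-independent, and then $\ker M_d=I(Z)_d$.

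An \emph{$m$-graph} on $[b]=\{1,\dots,b\}$ is a family $\Gamma$ of $m$-subsets, called edges. It is \emph{$K_a$-free} if every $a$-subset of $[b]$ contains an $m$-subset that is not an edge. The \emph{Tur\'an density} $\pi(a,m)$ is the limit, as $b\to\infty$, of the largest value of $m!\,|\Gamma|/b^m$ over $K_a$-free $m$-graphs on $[b]$. The following bounds are standard (see \cite{Sid}), and we include their short proofs.

\begin{lem}\label{turan}
We have $\pi(d+3,d+1)\ge3/4$ and $\pi(2d+1,d+1)\ge1-O(d^2/D)$.
\end{lem}

\begin{proof}
Take as edges the $m$-sets whose three largest elements do not all have the same parity. Their density tends to $3/4$. In any $(m+2)$-set, three of the five largest elements have the same parity. Together with the $m-3$ smallest elements they form a non-edge.

For the second bound we may assume that $\delta=(2d+1)(\ln D)/D$ is less than $1$. Delete each $m$-subset of $[D]$ independently with probability $\delta$. The expected number of $(2d+1)$-sets that lose no subset is at most $D^{2d+1}e^{-\delta D}=1$. Deleting one more edge from each such set, we find a $K_{2d+1}$-free $m$-graph with at least $(1-\delta)\binom Dm-1$ edges. Its balanced blow-ups are $K_{2d+1}$-free and have limiting density at least $1-\delta-O(m^2/D)$.
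\end{proof}

Let $\val(p)$ be the optimal value of $(\mathcal P)$.

\begin{lem}\label{semi}
Let $p_\nu\to p$ be polynomials of the form (\ref{decomp}) with $\limsup\val(p_\nu)\le\val(p)$. Then $\rk(p_\nu)\ge\rk(p)$ for large $\nu$.
\end{lem}

\begin{proof}
Optimal matrices for $p_\nu$ are positive semidefinite with bounded trace, so they are bounded. Each of their limit points is optimal for $p$, and the rank cannot increase in a limit.
\end{proof}

\section{Relaxation and Reduced Problem}

Let $p$ be flat of rank $r$. For $z\in Z$ choose a polynomial in $R_d$ that equals $1$ at $z$ and vanishes on the rest of $Z$. Let $g_z\in S_d$ be its part of degree $d$. A moment matrix $X$ extending $M_d$ is the matrix of $F\mapsto L(F^2)$ on $R_m$, where
\[
L(G)=\sum_{z\in Z}\lambda_zG(z)+\ell(G_{2d+1})+H(G_{2m})
\]
for a unique pair $(\ell,H)\in S_{2d+1}^*\times S_{2m}^*$. Up to an additive constant, $\tr X=H(\Theta)$. Call $\ell$ \emph{admissible} if $\ell(G_df)=0$ for all $G\in I(Z)_d$ and $f\in S_m$.

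\begin{lem}\label{schur}
We have $X\succeq0$ if and only if $\ell$ is admissible and the quadratic form
\begin{equation}\label{E}
E(f)=H(f^2)-2\sum_{z\in Z}f(z)\,\ell(g_zf)-\sum_{z\in Z}\lambda_z^{-1}\ell(g_zf)^2
\end{equation}
on $S_m$ is positive semidefinite. In that case $\rank X=r+\rank E$.
\end{lem}

\begin{proof}
For $G\in I(Z)_d$ and $f\in S_m$ we have $L(G^2)=0$ and $L(Gf)=\ell(G_df)$. So $X\succeq0$ forces $\ell$ to be admissible. Now let $\ell$ be admissible, let $F\in R_m$, and put $f=F_m$. Interpolating $F-f$ on $Z$ gives $\ell(F_df)=\sum_z(F(z)-f(z))\,\ell(g_zf)$. Hence
\[
L(F^2)=\sum_{z\in Z}\lambda_z\bigl(F(z)+\lambda_z^{-1}\ell(g_zf)\bigr)^2+E(f).
\]
The form $f$ and the $r$ values $F(z)$ can be prescribed independently, and both claims follow.
\end{proof}

Extremality gives the following bound.

\begin{propo}\label{upper}
For every extreme point of $\mathcal P^*$,
\[
\binom{\rank E+1}{2}+\dim S_{2m}\le\binom{\dim S_m+1}{2}.
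\]
In particular, for fixed $d$ and $n\to\infty$, all flat $p$ satisfy $\rk(p)\le(\sqrt{1-1/D}+o(1))N$.
\end{propo}

\begin{proof}
If the inequality fails, a dimension count gives $H_1\ne0$ with $\ker\widehat{H_1}\supseteq\ker E$. Then $(\ell,H\pm\delta H_1)$ are both feasible for small $\delta$. They are therefore both optimal, which contradicts extremality. For the second claim, use $r=o(N)$, $\dim S_m\sim N$ and $\dim S_{2m}\sim N^2/\binom{2m}{m}=N^2/(2D)$.
\end{proof}

For fixed $\ell$, Lemma \ref{schur} leaves a problem of the following kind.

\begin{definition}[\textsc{Model problem}]
For a quadratic form $Q$ on $S_m$, let $(\mathcal H_Q)$ be the problem
\[
\min\{H(\Theta)\ :\ H\in S_{2m}^*,\ \widehat H\succeq Q\}.
\]
We say that $Q$ has \emph{type $(K,\rho)$} if $Q=\phi_1^2+\dots+\phi_K^2$, where each $\phi_\kappa\in S_m^*$ is a linear combination of $\rho$ evaluations at points of $\R^n$.
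\end{definition}

\section{Certificate of High Rank}

The dual certificate for our model problem is a second expression of $\Theta$ as a sum of squares. For $s>0$, let $J_s\subset S_2$ be spanned by the differences of the quadrics
\begin{equation}\label{box}
x_1^2/s,\ \dots,\ x_d^2/s,\ x_{d+1}^2,\ \dots,\ x_n^2 .
\end{equation}

\begin{lem}\label{sos}
Let $n>d$, and let $\mathcal M$ be a nonempty set of monomials of degree $m$ in $x_{d+1},\dots,x_n$. There are $s>0$ and forms $f_1,f_2,\dots$ with $\Theta=\sum_if_i^2$ that span the space
\[
S_{m-2}J_s+\spn\{x_1\cdots x_dx_i:i>d\}+\spn\mathcal M .
\]
\end{lem}

\begin{proof}
Put $t_i=x_i^2$. Then $\Theta=\theta(t)$ with $\theta=\sum_{|\alpha|=m}t^\alpha$, and the sum of the squares of the monomials in $\mathcal M$ is a form $\mu(t)$. Let $\tau_s=(s,\dots,s,1,\dots,1)$, with $d$ entries equal to $s$.

Consider sums $\sum_{|\alpha|=m-2}t^\alpha\Omega_\alpha(t)$, where the $\Omega_\alpha$ are quadratic forms with $\tau_s$ in their kernels. These are exactly the forms of degree $m$ that are singular at $\tau_s$. Let $\mathcal C_s$ be the set of such sums in which every $\Omega_\alpha$ is positive semidefinite with kernel equal to $\R\tau_s$. A linear surjection is an open map, so $\mathcal C_s$ is open in the space of forms singular at $\tau_s$. It suffices to find $s,\delta,\beta_i>0$ such that
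\begin{equation}\label{Delta}
\Delta_s=\theta-\delta\mu-s^{-d}\,t_1\cdots t_d\sum_{i>d}\beta_it_i
\end{equation}
lies in $\mathcal C_s$. Indeed, $\Delta_s(x_1^2,\dots,x_n^2)$ is then a sum of squares of forms that span $S_{m-2}J_s$.

\emph{Choice of the parameters.} For each $s$ put
\[
\delta=\frac{(\theta-t_1\partial_1\theta)(\tau_s)}{|\mathcal M|},\qquad\tilde\theta=\theta-\delta\mu,\qquad\beta_i=\partial_i\tilde\theta(\tau_s)\quad(i>d).
\]
By symmetry, $s\,\partial_i\tilde\theta(\tau_s)=\tilde\theta(\tau_s)$ for all $i\le d$. Euler's identity then gives $\sum_{i>d}\beta_i=\tilde\theta(\tau_s)$. These two facts show that $\Delta_s$ is singular at $\tau_s$.

The function $\vartheta(s)=\theta(\tau_s)$ is a polynomial of degree $m$ with positive coefficients, and $|\mathcal M|\,\delta=\vartheta-s\vartheta'/d$. This is positive at $s=0$ and negative for large $s$. Let $s_0$ be its least positive zero. For $s$ slightly below $s_0$, the numbers $\delta$ and $\beta_i$ are all positive. Rescaling $t_1,\dots,t_d$ by $s$ carries $\mathcal C_s$ to $\mathcal C_1$. By continuity and openness, it therefore remains to prove that $\Delta_{s_0}\in\mathcal C_{s_0}$.

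\emph{Positivity at $s_0$.} Here $\delta=0$. Write $\tau=\tau_{s_0}$, put $a_i=t_i/s_0$ for $i\le d$, and put $a_m=\sum_{i>d}\beta_it_i/\theta(\tau)$. These linear forms have nonnegative coefficients and equal $1$ at $\tau$. Their mean is
\[
\bar a(t)=\frac{\nabla\theta(\tau)\cdot t}{m\,\theta(\tau)},
\]
and
\begin{equation}\label{split}
\Delta_{s_0}=\bigl(\theta-\theta(\tau)\bar a^m\bigr)+\theta(\tau)\bigl(\bar a^m-a_1\cdots a_m\bigr).
\end{equation}

Let $\xi$ be a vector of independent standard exponential random variables, so that $m!\,\theta(t)=\Ex(\xi\cdot t)^m$. Put $A=\xi\cdot t$ and $B=(\xi\cdot\tau)\,\bar a(t)$. The formula for $\bar a$ gives $\Ex[B^{m-1}(A-B)]=0$. Hence
\[
m!\bigl(\theta-\theta(\tau)\bar a^m\bigr)=\Ex\bigl[A^m-B^m-mB^{m-1}(A-B)\bigr]
=\Ex\Bigl[(A-B)^2\sum_{i=0}^{m-2}(i+1)A^{m-2-i}B^i\Bigr].
\]
The last sum equals $\sum_{|\alpha|=m-2}c_\alpha(\xi)t^\alpha$, with every $c_\alpha(\xi)>0$ almost surely. The quadratic form $\Ex[c_\alpha(\xi)\,(\xi\cdot(t-\bar a(t)\tau))^2]$ is positive semidefinite with kernel $\R\tau$. So the first term of (\ref{split}) lies in $\mathcal C_{s_0}$.

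For the second term, write $\bar a^m$ as a convex combination of monomials $a^\alpha$ averaged over all permutations of $a_1,\dots,a_m$. Move one unit from an exponent $\alpha_i\ge2$ to an exponent $\alpha_k=0$. This lowers the average by the symmetrization of a monomial times $\frac12(a_i-a_k)(a_i^{\alpha_i-1}-a_k^{\alpha_i-1})$. Repeating the step leads to $a_1\cdots a_m$. Thus $\bar a^m-a_1\cdots a_m$ is a nonnegative combination of terms $t^\alpha(a_i-a_k)^2$. Adding such terms preserves $\mathcal C_{s_0}$.
\end{proof}

\begin{thm}\label{model}
Let $1\le j\le d-1$, and let $\Gamma$ be a nonempty $K_{m+j+1}$-free $m$-graph on $[b]$. Suppose that $k=\lfloor(n-d)/b\rfloor-1\ge1$. There is a form $Q$ of type $(K,2^m|\Gamma|)$, with $K=O_{b,d}(n^j)$, such that every optimal solution of $(\mathcal H_Q)$ satisfies $\rank\widehat H\ge|\Gamma|\,k^m$.
\end{thm}

\begin{proof}
\emph{Step 1: the form $Q$.} Divide $x_{d+1},\dots,x_n$ into $b$ blocks of at least $k+1$ variables each. In block $c$ single out one variable $w_c$, and let $V_c$ index the others. Put $y_v=(w_c-x_v)/2$ for $v\in V_c$. A \emph{transversal} is a subset $B$ of $\bigcup_cV_c$ with at most one element in each $V_c$. Let $\langle B\rangle\subseteq[b]$ be the set of blocks that it meets. We write $y_B=\prod_{v\in B}y_v$ and $w_e=\prod_{c\in e}w_c$, and similarly $x_B$.

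Let $\mathcal G\subset S_m$ be spanned by the forms
\begin{equation}\label{G}
x_1\cdots x_dx_i\quad(i>d),\qquad\qquad y_B\,w_{e\setminus\langle B\rangle},
\end{equation}
where $e$ runs over all $m$-subsets of $[b]$, and $B$ over the transversals with $\langle B\rangle\subseteq e$ and $|B|\le j$. Then $\dim\mathcal G=O_{b,d}(n^j)$. The second family has the same span as the monomials $x_Bw_{e\setminus\langle B\rangle}$. So Lemma \ref{sos} gives $s>0$ and $\Theta=\sum_if_i^2$, where the $f_i$ span $U=S_{m-2}J_s+\mathcal G$.

We define a random point $\mathbf x\in\R^n$ by independent uniform choices. Choose an edge $\mathbf e\in\Gamma$ and elements $\mathbf v_c\in V_c$ for $c\in[b]$, and put $\mathbf A=\{\mathbf v_c:c\in\mathbf e\}$. Choose $x_i=\pm\sqrt s$ for $i\le d$, and $w_c=\pm1$. For $v\in V_c$, set $x_v=-w_c$ if $v\in\mathbf A$ and $x_v=w_c$ otherwise. All elements of $J_s$ vanish at $\mathbf x$, and $y_v=w_c\,1[v\in\mathbf A]$ there.

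Let $g_1,\dots,g_K$ be an orthonormal basis of the space of random variables $\mathcal G(\mathbf x)=\{g(\mathbf x):g\in\mathcal G\}$. Put
\[
\phi_\kappa(f)=\Ex[g_\kappa f(\mathbf x)],\qquad Q=\sum_\kappa\phi_\kappa^2 .
\]

\emph{Step 2: the type of $Q$.} The form $Q$ does not depend on the basis. Because of the random signs, $\mathcal G(\mathbf x)$ is the orthogonal sum of one space from the first family in (\ref{G}) and one space for each $e$.

An element of the first space is $g=x_1\cdots x_d\,h(\mathbf x')$, where $h$ is linear and $\mathbf x'$ is $\mathbf x$ with its first $d$ coordinates set to zero. Since $\mathbf x'$ is symmetric, only the terms of $f$ that are odd in each of $x_1,\dots,x_d$ and in $\mathbf x'$ contribute to $\Ex[gf(\mathbf x)]$. Hence
\[
\Ex[gf(\mathbf x)]=s^d\,\partial_1\cdots\partial_d\,\partial_vf,\qquad v=\Ex[h(\mathbf x')\mathbf x'].
\]

For the other spaces, fix on each $V_c$ an orthonormal basis of functions that contains the constant $1$. The space belonging to $e$ is spanned by the variables
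\[
w_e\,1[e'\subseteq\mathbf e]\prod_{c\in e'}\chi_c(\mathbf v_c),\qquad e'\subseteq e,\quad|e'|\le j,
\]
where each $\chi_c$ is a basis function. Two of these are orthogonal if their products $\prod\chi_c$ differ. So the space has an orthonormal basis of elements of the form $g=w_e\,h(\mathbf e)\prod_{c\in e}\chi_c(\mathbf v_c)$. Write $\mathbf x'=\sum_cw_c\eta_c$, where the vector $\eta_c$ depends only on $\mathbf e$ and $\mathbf v_c$. Averaging over the signs, and then over the $\mathbf v_c$, gives
\[
\Ex[gf(\mathbf x)]=\Ex\Bigl[h(\mathbf e)\Bigl(\prod_{c\in e}\partial_{v_c(\mathbf e)}\Bigr)f\Bigr],\qquad v_c(\mathbf e)=\Ex[\chi_c(\mathbf v_c)\eta_c\mid\mathbf e].
\]

In both cases $\phi_\kappa$ is a combination of at most $|\Gamma|$ products of $m$ directional derivatives. By polarization,
\[
\partial_{v_1}\cdots\partial_{v_m}f=2^{-m}\sum_{\sigma\in\{\pm1\}^m}\sigma_1\cdots\sigma_m\,f(\sigma_1v_1+\dots+\sigma_mv_m).
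\]
So $Q$ has type $(K,2^m|\Gamma|)$.

\emph{Step 3: complementary slackness.} Put $H^*(F)=\Ex F(\mathbf x)$. Then $(\widehat{H^*}-Q)(f)$ is the squared distance from $f(\mathbf x)$ to $\mathcal G(\mathbf x)$. So $H^*$ is feasible, and $U\subseteq\ker(\widehat{H^*}-Q)$. Every feasible $H$ satisfies
\[
H(\Theta)=\sum_i\widehat H(f_i)\ge\sum_iQ(f_i)=H^*(\Theta).
\]
Let $H$ be optimal. Then equality holds, so $U\subseteq\ker(\widehat H-Q)$ as well. Therefore
\begin{equation}\label{agree}
H=H^*\quad\text{on }\ U\cdot S_m=J_sS_{2m-2}+\mathcal G\cdot S_m .
\end{equation}
Also $\widehat H\succeq Q\succeq0$. So $H(f^2)=0$ implies that $H$ vanishes on $fS_m$.

\emph{Step 4: a diagonal submatrix.} By (\ref{agree}), $H$ vanishes on $J_sS_{2m-2}$, so we may compute modulo $J_s$. The quadrics (\ref{box}) then become equal, and $y_v^2\equiv w_cy_v$ for $v\in V_c$.

Let $v\ne v'$ lie in the same $V_c$, and let $|\alpha|=m-2$. Then $(x^\alpha y_vy_{v'})^2$ is congruent to a positive multiple of $(x_1\cdots x_dy_v)(x_1\cdots x_dy_{v'})$. This product lies in $\mathcal G\cdot S_m$ and vanishes at $\mathbf x$. Hence $H((x^\alpha y_vy_{v'})^2)=0$, and
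\begin{equation}\label{same}
H\text{ vanishes on }y_vy_{v'}S_{2m-2}.
\end{equation}

Next let $A,A'$ be transversals of size $m$ with $|A\setminus A'|\le j$. Then
\[
y_Ay_{A'}\equiv\bigl(y_{A\setminus A'}\,w_{\langle A\cap A'\rangle}\bigr)\,y_{A'}\in\mathcal G\cdot S_m .
\]
So (\ref{agree}) gives
\begin{equation}\label{near}
H(y_Ay_{A'})=\Pr[\mathbf A=A=A'].
\end{equation}
In particular, $H$ vanishes on $y_AS_m$ whenever $\langle A\rangle\notin\Gamma$.

Finally, let $A,A'$ be transversals of size $m$ with $|A\setminus A'|>j$, so that $|A\cup A'|\ge m+j+1$. If $A\cup A'$ is not a transversal, then $H(y_Ay_{A'})=0$ by (\ref{same}). Otherwise, since $\Gamma$ is $K_{m+j+1}$-free, $A\cup A'$ contains an $m$-set $A''$ with $\langle A''\rangle\notin\Gamma$. As $y_{A''}$ divides $y_Ay_{A'}$, we again get $H(y_Ay_{A'})=0$.

So the matrix $[H(y_Ay_{A'})]$, indexed by the transversals with $\langle A\rangle\in\Gamma$, is diagonal. Its diagonal entries are positive by (\ref{near}), and it has at least $|\Gamma|k^m$ rows.
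\end{proof}

\section{Realization of the Model Problem}

In this section $K,\rho,q$ are positive integers with
\begin{equation}\label{room}
K\le(q+1)^d,\qquad(1+\rho m)(1+dq)\le n+1 .
\end{equation}

\begin{definition}[\textsc{Cube configuration}]
Take points $o_\kappa\in\R^n$ and linear maps $T_{\kappa i}:\R^m\to\R^n$, for $\kappa\le K$ and $i\le\rho$. Put
\[
z_{\kappa iB}=o_\kappa+\frac{T_{\kappa i}\one_B}{m-|B|}\quad(B\subsetneq[m]),\qquad\qquad u_{\kappa i}=T_{\kappa i}\one_{[m]}.
\]
Let $Z$ list the $K(1+\rho(2^m-2))$ points $z_{\kappa iB}$, where $z_{\kappa i\emptyset}=o_\kappa$ is counted once for each $\kappa$. Let $\overline Z$ consist of $Z$ and the points $(0:u_{\kappa i})$ at infinity.
\end{definition}

For fixed $\kappa$ and $i$, the $2^m$ points of $\overline Z$ are the image of $\{0,1\}^m$ under the affine map
\[
v\mapsto\bigl(m-\textstyle\sum_lv_l,\ (m-\sum_lv_l)\,o_\kappa+T_{\kappa i}v\bigr)\in\R^{n+1}.
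\]
The alternating sum over $\{0,1\}^m$ of a polynomial of degree less than $m$ is zero. Hence every $G\in R_d$ satisfies
\begin{equation}\label{cube}
G_d(u_{\kappa i})=\sum_{B\subsetneq[m]}\omega_B\,G(z_{\kappa iB}),\qquad\omega_B=(-1)^{d-|B|}(m-|B|)^d .
\end{equation}
In particular $I(Z)_d=I(\overline Z)_d$.

\begin{lem}\label{generic}
For $(o,T)$ in a nonempty Zariski open set, the following hold.
\begin{enumerate}
\item $Z$ is $d$-independent and $\overline Z$ is $2d$-independent.
\item The ideal generated by $I(Z)_d$ equals $I(\overline Z)$ in degree $2d+1$.
\end{enumerate}
For these $(o,T)$, the base scheme of $I(Z)_d$ is the reduced finite set $\overline Z$. Moreover, the admissible functionals are exactly the linear combinations of the evaluations at the $u_{\kappa i}$.
\end{lem}

\begin{proof}
Condition 1 is open, and where it holds, condition 2 is a maximal rank condition. So it suffices to give one example.

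Given a graph, consider the points $(1,\one_B)$, where $B$ runs over its cliques, including the empty one. They satisfy the quadrics $v_l(v_l-v_0)$, and $v_lv_{l'}$ for distinct non-adjacent $l,l'$. Modulo these quadrics, the forms of degree $k$ are spanned by the monomials $v_0^{k-|B|}\prod_{l\in B}v_l$, for cliques with $|B|\le k$. The values of these monomials at the points with $|B|\le k$ form a unitriangular matrix. Thus the quadrics generate the ideal of all the points, and the points with $|B|\le k$ are $k$-independent.

Apply this to a disjoint union of $\rho$ cliques of size $m$. We obtain a set $\overline Y$ in $V=\R\oplus(\R^m)^\rho$, and we let $Y$ be its subset with $|B|\le d$. Then $Y$ is $d$-independent, $\overline Y$ is $m$-independent, and $I(Y)_d=I(\overline Y)_d$ generates $I(\overline Y)$ in all degrees $\ge d$. Let $\sigma\in V^*$ be $mv_0$ minus the sum of the other coordinates. Cube configurations are exactly the unions $\overline Z=\bigcup_\kappa\Phi_\kappa(\overline Y)$ with $Z=\bigcup_\kappa\Phi_\kappa(Y)$, where the $\Phi_\kappa:V\to\R^{n+1}$ are linear maps with $x_0\circ\Phi_\kappa=\sigma$.

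Apply the same construction to the complete $d$-partite graph with parts of size $q$. We obtain a $d$-independent set $\Xi$ of $(q+1)^d$ points in $W=\R^{1+dq}$, whose ideal is generated by quadrics. By (\ref{room}), we can choose distinct $\xi_1,\dots,\xi_K\in\Xi$. We can also embed $V\otimes W$ in $\R^{n+1}$ so that $x_0$ restricts to the tensor product of $\sigma$ with the first coordinate of $W$. Put $\Phi_\kappa(v)=v\otimes\xi_\kappa$.

The Segre product $\Sigma=\PP(V)\times\Xi$ has coordinate ring $\bigoplus_k\R[V]_k\otimes\R[\Xi]_k$. Its ideal is generated by linear forms, by $2\times2$ minors, and by lifts of $\R[V]_2\otimes I(\Xi)_2$. Since $d\ge2$, the subspace $I(\Sigma)_d$ of $I(Z)_d$ generates $I(\Sigma)_{2d+1}$. In each degree $k\ge d$, the coordinate ring of $\Sigma$ is $\bigoplus_{\xi\in\Xi}\R[V]_k$, with componentwise multiplication. This gives condition 1. In degree $d$, the image of $I(Z)_d$ is the direct sum of $I(Y)_d$ in the components $\xi_\kappa$ and of $\R[V]_d$ in the other components. So it generates the image of $I(\overline Z)_{2d+1}$, which gives condition 2.

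Now assume conditions 1 and 2. The ideal of a $2d$-independent set is generated in degrees at most $2d+1$. So the base scheme is $\overline Z$. Extend an admissible $\ell$ to forms of degree $2d+1$ in $x_0,\dots,x_n$ by setting $x_0=0$. It vanishes on $I(\overline Z)_{2d+1}$, so it is a combination of evaluations at $\overline Z$. It also vanishes on the multiples of $x_0$, so the coefficients at the points of $Z$ are zero. Conversely, evaluation at $u_{\kappa i}$ is admissible by (\ref{cube}).
\end{proof}

In the next proof, the points $o_\kappa$ produce the squares $\phi_\kappa^2$. The other vertices of the cubes produce a penalty that determines $\ell$ in the limit.

\begin{thm}\label{realize}
Assume (\ref{room}), and let $Q$ have type $(K,\rho)$. Suppose that every optimal solution of $(\mathcal H_Q)$ has $\rank\widehat H\ge\Lambda$. Then there is a flat $p$ with $\rk(p)\ge\Lambda$ whose points form a cube configuration satisfying the conclusions of Lemma \ref{generic}.
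\end{thm}

\begin{proof}
Write $\phi_\kappa(f)=\sum_{i\le\rho}\gamma^*_{\kappa i}f(u^*_{\kappa i})$, and choose maps $T^*_{\kappa i}$ with $T^*_{\kappa i}\one_{[m]}=u^*_{\kappa i}$. We construct a flat polynomial $p_\nu$ for each integer $\nu\ge1$.

\emph{The points.} The gradient of $\Theta$ at a coordinate vector is $2m$ times that vector, and $\rho\le n$. So the gradients of $\Theta$ at $\rho$ general points are linearly independent. Choose a general $T$ at distance less than $1/\nu$ from $T^*$, and put $u_{\kappa i}=T_{\kappa i}\one_{[m]}$. We can then solve the linear equations
\[
\partial_{o_\kappa}\Theta(u_{\kappa i})=-2\nu\gamma^*_{\kappa i}\qquad(i\le\rho)
\]
for $o_\kappa$. Perturb $(o,T)$ slightly, so that $(o,T/\nu)$ lies in the open set of Lemma \ref{generic}. After a small enough perturbation we have
\begin{equation}\label{lin}
\|T-T^*\|<1/\nu,\qquad\partial_{o_\kappa}\Theta(u_{\kappa i})=-2\nu\gamma^\nu_{\kappa i},\qquad\|\gamma^\nu-\gamma^*\|<1/\nu,
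\end{equation}
where still $u_{\kappa i}=T_{\kappa i}\one_{[m]}\ne0$. Let $Z$ be the cube configuration of $(o,T/\nu)$. For it, (\ref{cube}) reads
\begin{equation}\label{cube2}
G_d(u_{\kappa i})=\nu^d\sum_{B\subsetneq[m]}\omega_B\,G(z_{\kappa iB}).
\end{equation}
Hence $g_z(u_{\kappa i})=\nu^d\omega_B$ if $z=z_{\kappa iB}$, and $g_z(u_{\kappa i})=0$ if $z$ is not a vertex of the cube $(\kappa,i)$.

For $f\in S_m$, apply (\ref{cube2}) to $G(x)=f(x)-f(x-o_\kappa)$. Its part of degree $d$ is $\partial_{o_\kappa}f$, so
\begin{equation}\label{cross}
\sum_{z\in Z}f(z)g_z(u_{\kappa i})=\partial_{o_\kappa}f(u_{\kappa i})+\frac1\nu\psi_{\kappa i}(f),\qquad
\psi_{\kappa i}(f)=\sum_{B\subsetneq[m]}\omega_B\,f\Bigl(\frac{T_{\kappa i}\one_B}{m-|B|}\Bigr).
\end{equation}
The functionals $\psi_{\kappa i}$ stay bounded as $\nu\to\infty$.

\emph{The weights.} Give $o_\kappa$ the weight $(\nu^d\omega_\emptyset)^2$. For $B\ne\emptyset$, give $z_{\kappa iB}$ the weight
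\[
(\nu^d\omega_B)^2\,(2^m-2)\,\Theta(u_{\kappa i})/\nu .
\]
This defines $p_\nu$.

\emph{The reduced problem.} By Lemma \ref{generic}, the admissible functionals are $\ell(F)=\sum c_{\kappa i}F(u_{\kappa i})$ with $c\in\R^{K\rho}$. Replace the unknown $H$ by
\[
H'(F)=H(F)-\sum_{\kappa,i}\Bigl(c_{\kappa i}\,\partial_{o_\kappa}F(u_{\kappa i})+\nu c_{\kappa i}^2\,\frac{F(u_{\kappa i})}{\Theta(u_{\kappa i})}\Bigr).
\]
Substituting (\ref{cross}) and the weights into (\ref{E}) gives $E=\widehat{H'}-Q_{\nu,c}$, where
\[
Q_{\nu,c}(f)=\sum_\kappa\Bigl(\sum_ic_{\kappa i}f(u_{\kappa i})\Bigr)^2+\frac2\nu\sum_{\kappa,i}c_{\kappa i}f(u_{\kappa i})\,\psi_{\kappa i}(f).
\]
By (\ref{lin}), $H(\Theta)=H'(\Theta)+\nu\|c-\gamma^\nu\|^2-\nu\|\gamma^\nu\|^2$. So for $p_\nu$ the problem $(\mathcal P)$ is equivalent to
\begin{equation}\label{pen}
\min\bigl\{H'(\Theta)+\nu\|c-\gamma^\nu\|^2\ :\ \widehat{H'}\succeq Q_{\nu,c}\bigr\}.
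\end{equation}

\emph{The limit.} Fix $H_0$ with $\widehat{H_0}\succ0$, for instance the moments of a Gaussian measure. Let $H$ be feasible for $(\mathcal H_Q)$, and let $\delta>0$. Since $Q_{\nu,\gamma^\nu}\to Q$, the pair $(c,H')=(\gamma^\nu,H+\delta H_0)$ is feasible in (\ref{pen}) for large $\nu$. Thus the upper limit of the optimal values of (\ref{pen}) is at most the optimal value $v^*$ of $(\mathcal H_Q)$.

Let $(c_\nu,H'_\nu)$ correspond to an optimal matrix of least rank, and let $E_\nu$ be its form (\ref{E}). The first sum in $Q_{\nu,c}$ is positive semidefinite. Taking traces therefore gives $H'_\nu(\Theta)\ge\tr E_\nu-O(\|c_\nu\|)$, with a constant independent of $\nu$. Hence
\[
\tr E_\nu+\nu\|c_\nu-\gamma^\nu\|^2=O(1+\|c_\nu\|).
\]
It follows that $c_\nu\to\gamma^*$, that $Q_{\nu,c_\nu}\to Q$, and that the $E_\nu$ are bounded. Along a subsequence, $E_\nu\to E\succeq0$ and $H'_\nu\to H$, with $\widehat H=E+Q$ and $H(\Theta)\le v^*$. So $H$ is optimal for $(\mathcal H_Q)$, and $\rank E\ge\Lambda-K$. For large $\nu$ in this subsequence,
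\[
\rk(p_\nu)=|Z|+\rank E_\nu\ge K+\rank E\ge\Lambda .\qedhere
\]
\end{proof}

\section{Cases When Every Optimum Has High Rank}

We use one result on identifiability. By \cite[Theorem 1.1]{COV}, if $k\ge3$, $n\ge6$ and $r<\binom{n+k}{k}/(n+1)$, then a general sum of $r$ $k$-th powers of linear forms in $n+1$ variables has only one such decomposition over $\C$.

\begin{thm}\label{main}
Fix $d\ge2$, $1\le j\le d-1$ and $\varepsilon>0$. There are $C$ and $n_0$ such that, whenever $n\ge n_0$ and $Cn^j\le r\le\dim R_d$, some flat, concise, identifiable $p\in R_{2d}$ of rank $r$ satisfies
\[
\rk(p)\ge\bigl(\pi(d+j+2,\,d+1)-\varepsilon\bigr)N .
\]
If moreover $r\ge\dim R_d-n+1$, then all these properties hold for a nonempty Euclidean open set of points and weights in $(\R^n\times\R_{>0})^r$.
\end{thm}

\begin{proof}
Let $\Lambda$ be the claimed lower bound. Fix a nonempty $K_{m+j+1}$-free $m$-graph $\Gamma$ on some $[b]$ with $m!\,|\Gamma|/b^m>\pi(m+j+1,m)-\varepsilon$. For large $n$, Theorem \ref{model} gives a form $Q$ of type $(K,\rho)$ whose model problem has only optimal solutions of rank at least $\Lambda$. Here $\rho$ is fixed and $K=O(n^j)=o(n^d)$, so (\ref{room}) holds for a suitable $q$. Theorem \ref{realize} now gives a flat $p_0$ with $\rk(p_0)\ge\Lambda$. Let $Z$ be its set of $O(n^j)$ points, and $\lambda$ its weights. Choose $C$ with $Cn^j\ge|Z|+n+1$, and put $t=\dim R_d-r$.

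\emph{Adding points.} Form $Z'$ by adding $r-|Z|$ general real points to $Z$. Then $Z'$ is $d$-independent and affinely spans $\R^n$. We claim the following.
\begin{enumerate}
\item[(a)] If $t\ge n$, then $I(Z')_d$ has finitely many common zeros in $\PP^n(\C)$.
\item[(b)] If $t<n$, then the parts of degree $d$ of a basis of $I(Z')_d$ form a regular sequence.
\end{enumerate}
Among $d$-independent sets these conditions are Zariski open, so it suffices to satisfy them with complex points. Removing points enlarges $I(Z')_d$, so we may also assume $t\le n$.

Take $t$ general elements of $I(Z)_d\otimes\C$. The base scheme $\overline Z$ is finite and reduced. By Bertini's theorem, these elements cut out a smooth complete intersection $Y$ of dimension $n-t$, and so they span $I(Y)_d$. Outside $\overline Z$, the set $Y\cap\{x_0=0\}$ has dimension at most $n-t-1$, and it is empty if $t=n$. Hence for $t<n$ their restrictions to $x_0=0$ form a regular sequence. In all cases, a component of $Y$ at infinity can only be a point of $\overline Z$. So an element of $I(Z)_d\otimes\C$ that vanishes on the affine part of $Y$ lies in $I(Y)_d$. We can therefore add affine points of $Y$ to $Z$, each imposing a new condition, until $I(Z')_d=I(Y)_d$. This proves (a) and (b).

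\emph{Choosing weights.} Let $\lambda^\nu$ be positive weights on $Z'$ that tend to $(\lambda,0)$. Choose $\delta_\nu\to0$ with $\lambda^\nu\ge(1-\delta_\nu)(\lambda,0)$, and let $X$ be optimal for $p_0$. Adding the moment matrix of the remaining weights to $(1-\delta_\nu)X$ gives matrices that are feasible for the weights $\lambda^\nu$ and tend to $X$. So Lemma \ref{semi} applies. It gives a nonempty open set $\mathcal W$ of positive weights on $Z'$ for which $\rk\ge\Lambda$.

\emph{The case $t\ge n$.} Consider any complex decomposition with $r$ terms of a polynomial with points $Z'$ and weights in $\mathcal W$. Let $Z''\subset\PP^n(\C)$ be its set of points. Since $\rank M_d=r$, the set $Z''$ is $d$-independent and $I(Z'')_d=\ker M_d=I(Z')_d$. By (a), there are finitely many candidates for $Z''$, and they do not depend on the weights. If $Z''\ne Z'$, take $z\in Z'\setminus Z''$. Then $Z''\cup\{z\}$ is $(d+1)$-independent, and hence $2d$-independent. So the weights on $Z'$ for which $Z''$ supports a decomposition lie in a proper linear subspace. Weights in $\mathcal W$ outside these finitely many subspaces give an identifiable $p$.

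\emph{The case $t<n$.} Fix weights in $\mathcal W$ and an optimal pair $(\ell,H)$. Let the points and the weights vary slightly. Condition (b) persists. The Hilbert function of a regular sequence depends only on its degrees, so the space of admissible functionals has constant dimension and varies continuously. We may thus choose $\ell$ and the $g_z$ continuously. Let $\widehat{H_0}\succ0$ and $\delta>0$. By Lemma \ref{schur}, the pair $(\ell,H+\delta H_0)$ remains feasible for all sufficiently close data. So $\val$ is upper semicontinuous at our data. Lemma \ref{semi} gives $\rk\ge\Lambda$ on a neighborhood, in which we may assume that all polynomials are flat and concise. For large $n$ we have $r<\binom{n+2d}{2d}/(n+1)$. By \cite{COV}, a dense open subset of this neighborhood gives identifiable polynomials.
\end{proof}

Taking $j=1$ and $j=d-1$, and using Lemma \ref{turan}, gives the bounds of the introduction.

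\begin{cor}\label{explicit}
Fix $d\ge2$ and $\varepsilon>0$, and let $n$ be large. Theorem \ref{main} holds with the lower bound $(3/4-\varepsilon)N$ for $Cn\le r\le\dim R_d$. It holds with the lower bound $(1-O(d^2/D))N$ for $Cn^{d-1}\le r\le\dim R_d$.
\end{cor}

For tensors of order four, the largest value of $\rk(p)/N$ over flat $p$ thus lies between $3/4-o(1)$ and $\sqrt{9/10}+o(1)$.

One can strengthen $(\mathcal P)$ by the linear constraints $x_i\ker M_d\subseteq\ker X$ for $1\le i\le n$, which every extension that comes from a measure satisfies. Call the resulting problem $(\mathcal P^+)$.

\begin{cor}\label{ratio}
Fix $d\ge2$. Over flat concise $p\in R_{2d}$, the largest ratio between the least rank of an optimal matrix and the rank of $p$ is $\Theta(n^d)$ for $(\mathcal P)$ and $\Theta(n)$ for $(\mathcal P^+)$. Both orders are attained by identifiable polynomials.
\end{cor}

\begin{proof}
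A concise $p$ has $r\ge n+1$, so the ratio for $(\mathcal P)$ is at most $N/(n+1)$. Corollary \ref{explicit} with $r=\lceil Cn\rceil$ gives the matching lower bound.

In $(\mathcal P^+)$ the kernel of $X$ contains $R_1\cdot\ker M_d$. This space has codimension at most $(n+1)r$ in $R_{d+1}$, so the ratio is at most $n+1$. For $r=\dim R_d$ we have $\ker M_d=0$, and the two problems coincide. Since then $N/r=(n+d+1)/(d+1)$, Corollary \ref{explicit} again gives the lower bound.
\end{proof}

\subsection{Future Work}

We have not determined the exact asymptotic value of $\max_p\rk(p)/N$. Our lower bound is a Tur\'an density, and the upper bound is a dimension count. We also do not know the least $r$ for which $\rk(p)=\Omega(N)$ on an open set. Finally, Lemma \ref{sos} uses the ordinary trace in the monomial basis, as in \cite{SS}. Its proof does not cover the orthogonally invariant objective $(x_1^2+\dots+x_n^2)^{d+1}$ or a generic sum of squares. It would be useful to know whether some fixed linear objective has a better worst case.

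\section{Conclusion}

For fixed $d\ge2$ and many variables, a unique flat extension of rank $O(n)$ does not prevent all minimal trace extensions from having rank of order $n^{d+1}$. The upper bound from extremality proposed in \cite{SS} saves a fraction of the matrix size that is exponentially small in $d$. No bound valid for all flat polynomials can improve this saving by more than a factor $O(d^2)$.

\end{document}
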